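# The Sample Complexity of Purely Private Sanitization for Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A private covariance matrix lets an analyst fit ridge regressions on every subset of features at a single privacy cost. We ask how much data this requires, and whether another summary could do better. For $\epsilon$-differential privacy with $\epsilon\le 1$, data in the unit ball of $\mathbb R^d$, and linear models with clipped predictions, we determine the sample complexity up to absolute constants. The result holds for every regularization parameter $\alpha\le1$, all large $d$, and all small excess losses $\gamma$. When $\alpha\ge\gamma/d$, no summary improves on a noisy covariance matrix by more than a constant factor. When $\alpha<\gamma/d$, algorithms that see only the covariance matrix need a number of points linear in $1/\alpha$, while the optimal dependence is logarithmic. We attain the optimum with a new algorithm, which we do not know how to run in polynomial time.

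## 1 Introduction

An analyst seldom fits just one model. Features are added and dropped, targets change, and the regularization is tuned. Under differential privacy, each of these steps consumes budget if it touches the data. It is therefore attractive to release one private summary and do all the modeling afterwards.

Amin et al. [2019] motivate private covariance estimation in this way. Given $X\in\mathbb R^{d\times n}$, they release an $\epsilon$-differentially private approximation of $C=XX^\top$, and show that it determines approximate solutions to ridge regression problems on $X$. The optimal error for estimating $C$ has since been found [d'Orsi et al., 2026].

That does not settle the motivating problem. A model can predict well while being far from the ridge solution, and one good private model can be learned from a number of points independent of $d$. Lower bounds for estimating $C$ therefore leave open whether a much cheaper summary supports all the regressions.

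In this work we resolve the question for pure differential privacy. We require that, simultaneously for all feature sets and targets, the summary yields a linear model whose clipped training loss exceeds the optimal ridge objective by at most $\gamma$. For $\alpha,\epsilon\le1$, large $d$ and small $\gamma$, we prove the following.

- The sample complexity is $\Theta(N/\epsilon)$ (Theorem 1), where
$$
N=\begin{cases} d/\sqrt{\alpha\gamma} & \text{if } \gamma\le\alpha,\\[2pt] d/\alpha & \text{if } \gamma/d\le\alpha\le\gamma,\\[2pt] \dfrac{d^2}{\gamma}\log\dfrac{e\gamma}{\alpha d} & \text{if } \alpha\le\gamma/d.\end{cases}
$$
- For algorithms whose only input is $C$, such as that of Amin et al., it is $\Theta(N_{\rm cov}/\epsilon)$ with $N_{\rm cov}=d/\min\{\alpha,\sqrt{\alpha\gamma}\}$ (Theorem 2). This class is optimal in the first two regimes and can be exponentially worse in the third.
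- For fixed $\gamma$ and small $\alpha$, supporting all regressions takes $\Theta(d)$ times as much data as supporting one. For a worst-case list of at most $\min\{d,1/\alpha\}$ regressions, training each one separately is already optimal up to constants (Theorem 3).

### 1.1 Sanitizers for Ridge Regression

The columns $x_1,\dots,x_n$ of $X$ have Euclidean norm at most one. A *task* $(S,t)$ consists of a target $t\in[d]$ and a feature set $S\subseteq[d]\setminus\{t\}$. Write $\mathbb R^S$ for the vectors supported on $S$, and define
$$
\mathrm{OPT}(S,t)=\min_{w\in\mathbb R^S}\ \frac1n\sum_{i}\big(w^\top x_i-x_i(t)\big)^2+\alpha\|w\|^2,
$$
$$
L_t(w)=\frac1n\sum_i\big(\mathrm{clip}(w^\top x_i)-x_i(t)\big)^2,
$$
where clip projects onto $[-1,1]$. Clipping never increases the loss, so our lower bounds also apply without it.

A *sanitizer* is an $\epsilon$-differentially private algorithm whose output determines a model $\hat w_{S,t}\in\mathbb R^S$ for every task. We do not restrict the form of the output, the running time, or the norms of the models. An output is *correct* for $X$ if
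$$
L_t(\hat w_{S,t})\le \mathrm{OPT}(S,t)+\gamma\qquad\text{for all tasks }(S,t).
$$
The guarantee is simultaneous because the analyst may choose features after seeing the summary. Since OPT increases with $\alpha$, it also covers every larger regularization parameter.

A sanitizer is *accurate* if, for every $X$, its output is correct with probability at least $2/3$. It is *covariance-based* if its output distribution depends on $X$ only through $C$ and $n$. The *sample complexity* is the least $n_0$ such that an accurate sanitizer exists for every $n\ge n_0$.

### 1.2 Related Work

Sheffet [2015] already observed that one private second-moment matrix serves exponentially many regressions, and Wang [2018] analyzed the resulting prediction error. Under pure privacy, d'Orsi and Novikov [2025] obtained spectral error $O(d/\epsilon)$ for $C$ using the $K$-norm mechanism of Hardt and Talwar [2010]. Matching bounds in all Schatten norms are due to d'Orsi et al. [2026]. The upper bound in Theorem 2 is a routine consequence of that spectral guarantee. Our contributions are the lower bounds and the algorithm for the third regime.

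Ullman [2015] gives algorithms for answering many convex minimization queries, and Neel [2025] gives algorithms for many targets with a fixed feature set. The lower bounds of Bassily et al. [2014] for a single convex problem constrain the returned model or measure a strongly convex objective. When only prediction matters, a single linear model admits dimension-free guarantees [Jain and Thakurta, 2014, Arora et al., 2022]. The closest precedent for our lower bounds is Ghazi et al. [2021], who show that adversarial robustness makes the private learning of large-margin halfspaces depend on the dimension. In our setting, feature deletion plays the role of the adversary.

Our algorithm builds on private preconditioning [Kamath et al., 2019, Mahpud and Sheffet, 2025] and on removing outliers relative to an ellipsoid [Dunagan and Vempala, 2004]. Splitting data into well-conditioned pieces appears in Diakonikolas et al. [2021]. Brown et al. [2024] and Chen et al. [2025] reweight the data to improve a single private regression. We need one release for all tasks, with no assumption on the data beyond the norm bound.

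## 2 Preliminaries

An algorithm is $\epsilon$-differentially private if replacing one column changes the probability of any event by at most a factor $e^\epsilon$. Privacy parameters add under adaptive composition. We write $\|\cdot\|_2$ and $\|\cdot\|_*$ for the spectral and nuclear norms.

Throughout, $\alpha,\epsilon\in(0,1]$, $0<\gamma\le\gamma_0$ and $d\ge d_0$, for absolute constants $\gamma_0$ and $d_0$.

**Packing.** We use the packing argument of Hardt and Talwar [2010] in the following form.

**Lemma 1.** *Let $\theta$ be random, and let $X(\theta)$ be defined on an event $\mathcal G$ of probability at least $1/2$. Suppose an accurate sanitizer has the same output distribution on $X(\theta)$ as on some data matrix that differs from a fixed $X_0$ in at most $m$ columns. Suppose also that, for every fixed output, the probability that $\mathcal G$ holds and the output is correct for $X(\theta)$ is at most $e^{-H}$. Then $\epsilon m\ge H-\log 3$.*

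*Proof.* On $\mathcal G$, group privacy shows that the output on $X_0$ is correct for $X(\theta)$ with probability at least $\frac23e^{-\epsilon m}$. Averaging over $\theta$ gives $\frac13e^{-\epsilon m}\le e^{-H}$. $\square$

**Nuclear Norm Mechanism.** Let $\mathrm{Nuc}(b)$ be the distribution on symmetric $d\times d$ matrices with density proportional to $e^{-\|Z\|_*/b}$. By the triangle inequality, adding it to a query of nuclear sensitivity $\Delta$ is $(\Delta/b)$-differentially private. The next bound is of the kind proved by d'Orsi and Novikov [2025]. Appendix B gives a short proof.

**Lemma 2.** *If $Z\sim\mathrm{Nuc}(b)$ and $s\ge1$, then $\Pr(\|Z\|_2>10bsd)\le e^{-sd}$.*

**Random Matrices.** We use two standard facts about an $r\times k$ matrix with $r\ge k$, valid for every $s\ge0$.

- For independent standard Gaussian entries, each of the events $\sigma_{\min}<\sqrt r-\sqrt k-s$ and $\sigma_{\max}>\sqrt r+\sqrt k+s$ has probability at most $e^{-s^2/2}$ [Davidson and Szarek, 2001, Theorem II.13].
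- For independent uniform signs, with probability at least $1-2e^{-s^2}$ all singular values are within $C_0(\sqrt k+s)$ of $\sqrt r$, where $C_0$ is an absolute constant [Vershynin, 2018, Theorem 4.6.1].

## 3 Tight Bounds for Sanitization

**Theorem 1.** *For $\alpha,\epsilon\le1$, $\gamma\le\gamma_0$ and $d\ge d_0$, the sample complexity of sanitization is $\Theta(N/\epsilon)$.*

**Theorem 2.** *In the same range, the sample complexity of covariance-based sanitization is $\Theta(N_{\rm cov}/\epsilon)$.*

Both lower bounds use only the target $t=d$, and they rule out every $n$ below a constant times the stated bound.

### 3.1 Lower Bounds

One vector can correlate positively with half of all sign vectors. A family of models that stays positively correlated under all deletions of features is much more informative.

**Lemma 3.** *Let $0<\xi<1$, and fix a vector $g_D\in\mathbb R^D$ for every $D\subseteq[p]$ with $|D|\ge(1-\xi)p$. A uniform $u\in\{\pm1\}^p$ satisfies $g_D^\top u>0$ for all these $D$ with probability at most $e^{-\xi^2p/2}$.*

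*Proof.* Let $V$ be the set of such $u$, and assume it is nonempty. If $u\in V$ and $u'\in-V$ agreed on an admissible $D$, then $g_D^\top u=g_D^\top u'$ would be both positive and negative. Hence the Hamming distance $f$ to $V$ is zero on $V$ and exceeds $\xi p$ on $-V$. On one of these two sets, which have equal size, $f$ deviates from its mean by at least $\xi p/2$ in a fixed direction. McDiarmid's inequality bounds the probability of such a deviation by $e^{-2(\xi p/2)^2/p}$. $\square$

Hiding one sign vector in the data gives our first bound. Proofs omitted from this section are in Appendix A.

**Proposition 1.** *Every accurate sanitizer has $n\ge d/(50\epsilon\max\{\gamma,\sqrt{\alpha\gamma}\})$.*

To go further, we hide many sign vectors in the same columns. This uses matrices that remain well conditioned when rows are erased, as studied by Fickus and Mixon [2012].

**Lemma 4.** *There are absolute constants $\beta,\kappa\in(0,1/25]$ such that, for $1\le k\le\kappa p$, a uniform $U\in\{\pm1\}^{p\times k}$ is stable with probability at least $1/2$. Here stable means that $\|U\|_2\le2\sqrt p$ and $\sigma_{\min}(U_D)\ge\sqrt p/2$ for every set $D$ of at least $(1-\beta)p$ rows.*

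Set $\gamma_0=\beta/2100$ and $m=\lceil\gamma n/\gamma_0\rceil\le n$. Given $k$ with $k+1\le\kappa m$, fix a stable $m\times(k+1)$ matrix, and write its rows as $(z_i,y_i)\in\{\pm1\}^k\times\{\pm1\}$. In the next two constructions, column $i\le m$ is a linear function of $(z_i,y_i)$ with target $y_i/2$. All other columns and all unused coordinates are zero.

**Lemma 5.** *If a model has loss $L_d\le21\gamma$, and its unclipped prediction on each column $i\le m$ is $a^\top z_i+by_i$, then $\|a\|\le0.2$ and $b\ge0.3$.*

*Proof.* At most $2100\gamma n\le\beta m$ columns have clipped error above $0.1$. On the remaining columns $i\le m$ clipping is inactive, because the targets are $\pm1/2$. Stability gives $\frac12\sqrt m\,\|(a,b-\frac12)\|\le0.1\sqrt m$. $\square$

If $\alpha\le\gamma$ and an accurate sanitizer exists, Proposition 1 gives $\gamma n\ge d/50$, and hence
$$
d\le m\le 2\gamma n/\gamma_0. \tag{1}
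$$

**Proposition 2.** *If $\alpha\le\gamma$, every accurate sanitizer has $n=\Omega(\min\{d/\alpha,\ d^2/\gamma\}/\epsilon)$.*

*Proof.* Let $p=\lfloor d/2\rfloor$ and $k=\lfloor\min\{\gamma/\alpha,\kappa d/4\}\rfloor$. Then $1\le k\le\kappa p$, and $k+1\le\kappa m$ by (1). Draw a uniform $U\in\{\pm1\}^{p\times k}$ with columns $u_1,\dots,u_k$. If $U$ is stable, set
$$
x_i=\left(\frac{Uz_i}{4\sqrt{pk}},\ \ \frac{z_i+y_i\mathbf 1}{4\sqrt k},\ \ \frac{y_i}{2}\right),\qquad i\le m.
$$
Each block has norm at most $1/2$.

Consider the task that uses feature $l$ of the second block and a set $D$ of at least $(1-\beta)p$ features of the first. Feature $l$ contains the target masked by $z_i(l)$, and the first block can remove the mask. Indeed, stability gives $g\in\mathbb R^D$ with $U^\top g=-2\sqrt{pk}\,e_l$ and $\|g\|\le4\sqrt k$. The model with weights $g$ and $2\sqrt k$ predicts every target exactly, so $\mathrm{OPT}\le20\alpha k\le20\gamma$.

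Write the model returned for this task as $(\hat g_{D,l},\,4\sqrt k\,b)$. It predicts $a^\top z_i+by_i$, where
$$
a(l)=\frac{\hat g_{D,l}^\top u_l}{4\sqrt{pk}}+b.
$$
If the output is correct, Lemma 5 gives $a(l)\le0.2$ and $b\ge0.3$. Thus $\hat g_{D,l}^\top u_l<0$ for every $l$ and every $D$.

For a fixed output, the conditions with index $l$ involve only $u_l$. By independence and Lemma 3, they all hold with probability at most $e^{-\beta^2pk/2}$. Lemma 1 gives $m=\Omega(dk/\epsilon)$, and (1) completes the proof. $\square$

Once $k$ is of order $d$, there is no room for more sign vectors. Weaker regularization instead forces the models to reveal real parameters to high precision.

**Proposition 3.** *Suppose $2\le k\le d/3$, $k+1\le\kappa m$, $1\le q\le k$ and $\tau=\sqrt{\alpha k/\gamma}\le1$. There are $q$ tasks such that any $\epsilon$-differentially private algorithm that is accurate on just these tasks satisfies*
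$$
\epsilon m\ge qk\log\frac1{5\tau}-\log3 .
$$

Covariance-based sanitizers face one more obstacle. A signal spread thinly over all columns has the same covariance as a signal concentrated in a few columns, and privacy hides the latter.

**Proposition 4.** *Every accurate covariance-based sanitizer has $n=\Omega(d/(\alpha\epsilon))$.*

*Proof of the lower bounds in Theorems 1 and 2.* Propositions 1 and 4 give the bound in Theorem 2. Propositions 1 and 2 give the first two regimes of Theorem 1. If $\alpha\le\gamma/d$, apply Proposition 3 with $q=k=\lfloor\kappa d/4\rfloor$, which (1) permits. Since $5\tau\le\frac12\sqrt{\alpha d/\gamma}$, we obtain $\epsilon m=\Omega(d^2\log\frac{e\gamma}{\alpha d})$. Now use (1). $\square$

### 3.2 Iterative Ellipsoid Sampling

Both of our sanitizers release a symmetric matrix $\hat C$. With $\Lambda=\alpha n$, the analyst computes
$$
\hat w_{S,t}=\operatorname*{argmin}_{w\in\mathbb R^S}\ (w-e_t)^\top\hat C(w-e_t)+\tfrac\Lambda2\|w\|^2. \tag{2}
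$$
The next lemma bounds the loss when $\hat C$ is a sum of layers, each known to some relative accuracy. Proofs omitted from this section are in Appendix B.

**Lemma 6.** *Let $\theta_{ij}\ge0$, for $1\le j\le J$, satisfy $\omega_i:=\sum_j\theta_{ij}\le1$, $\sum_i\theta_{ij}\le m_j$ and $\sum_i(1-\omega_i)\le m_0$. Let $B_j=\sum_i\theta_{ij}x_ix_i^\top$ and $\hat C=\sum_j(B_j+E_j)$, where $\pm E_j\preceq\eta_j(B_j+\Lambda I)$ and $\eta:=\sum_j\eta_j\le1/4$. Then for every task,*
$$
n\big(L_t(\hat w_{S,t})-\mathrm{OPT}(S,t)\big)\le4m_0+16\Big(\sum_{j=1}^J\eta_j\sqrt{m_j}\Big)^2+4\eta^2\Lambda .
$$

*Proof of the upper bound in Theorem 2.* For $\hat C=C+Z$, use one layer with unit weights and no error, and a second with zero weights and error $Z$. Lemma 6 with $\eta=\|Z\|_2/\Lambda$ shows that the output is correct whenever
$$
\|Z\|_2\le\tfrac n4\min\{\alpha,\sqrt{\alpha\gamma}\}. \tag{3}
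$$
Taking $Z\sim\mathrm{Nuc}(2/\epsilon)$ is $\epsilon$-differentially private. By Lemma 2, (3) holds with probability at least $1-e^{-d}$ once $n\ge80N_{\rm cov}/\epsilon$. $\square$

This also proves Theorem 1 for $\alpha\ge\gamma/d$. For smaller $\alpha$, Algorithm 1 shapes the noise to the data. Each round privately samples an ellipsoid that fits most of the remaining weight, and releases the covariance of that weight with noise of the same shape.

---

**Algorithm 1** Iterative Ellipsoid Sampling

**Input:** $X\in\mathbb R^{d\times n}$, parameters $\epsilon,\alpha,\gamma$.

1. Let $m_j=64^j\gamma n/8$ for $j\ge0$, and let $J$ be least with $m_J\ge n$. Set $r_i=1$ for all $i$.
2. For $j=J,\dots,1$, with $\epsilon_j=2^{-j}\epsilon/5$ and $\nu_j=1280\,j\,16^jd$:

   (a) Let $\pi_j$ be the law of $GG^\top/(2\epsilon_j\Lambda)$, where $G\in\mathbb R^{d\times\nu_j}$ is standard Gaussian. Sample $Q$ with density relative to $\pi_j$ proportional to
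   $$\prod_i\big(1-\epsilon_jr_i+\epsilon_jr_ie^{-x_i^\top Qx_i}\big).$$
   (b) Set $\theta_{ij}=r_ie^{-x_i^\top Qx_i}$, and then $r_i\leftarrow r_i-\theta_{ij}$.

   (c) Let $\hat B_j=\sum_i\theta_{ij}x_ix_i^\top+Q^{-1/2}ZQ^{-1/2}$, with $Z\sim\mathrm{Nuc}(1/\epsilon_j)$.
3. Output $\hat C=\sum_j\hat B_j$.

---

**Lemma 7.** *Algorithm 1 is $\epsilon$-differentially private.*

The density in step (a) has bounded factors, which gives privacy. It also expands into a mixture of Wishart densities, which controls the ellipsoid in every direction.

**Lemma 8.** *Suppose $\sum_ir_i\le m_j$ at the start of round $j$, and let $B_j=\sum_i\theta_{ij}x_ix_i^\top$. With probability at least $1-4e^{-jd}$, at the end of the round*
$$
\sum_ir_i\le\frac1{\epsilon_j}\left(\frac{\nu_jd}2\log\Big(1+\frac{m_j}{\Lambda d}\Big)+jd\right)
\quad\text{and}\quad
\pm(\hat B_j-B_j)\preceq\frac{16^{-j}}4(B_j+\Lambda I).
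$$

*Proof of the upper bound in Theorem 1 for $\alpha\le\gamma/d$.* Let $\ell=\log\frac{e\gamma}{\alpha d}\ge1$, so that $\log(1+m_j/(\Lambda d))\le5j\ell$. The first bound in Lemma 8 is then $O(j^232^jd^2\ell/\epsilon)$. If $n$ is at least a large constant times $d^2\ell/(\gamma\epsilon)$, this is at most $m_{j-1}=64^j\gamma n/512$ for every $j$.

By induction, the conclusions of Lemma 8 hold in all rounds with probability at least $1-\sum_j4e^{-jd}\ge2/3$. Lemma 6 then applies with $\eta_j=16^{-j}/4$. Since $\sum_j\eta_j\sqrt{m_j}\le\sqrt{m_0}/4$, the excess loss is at most $(5m_0+\Lambda/4)/n\le\gamma$. $\square$

### 3.3 Comparison of Bounds

**Comparison to Amin et al. [2019].** Give half the budget to the eigenvalues and split the rest evenly. Their Theorem 2 then gives $\|C-\hat C\|_F=\tilde O(d\sqrt{n/\epsilon}+\sqrt d/\epsilon)$. By (3), this guarantees accuracy with $\tilde O(N_{\rm cov}^2/\epsilon)$ points. Our Theorem 2 shows that, with the same input, $N_{\rm cov}^2$ can be reduced to $N_{\rm cov}$ and no further.

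**Comparison to optimal covariance estimation.** Take $\alpha=1/n$, which corresponds to adding the identity to $C$. For large $d$, Proposition 4 shows that no covariance-based sanitizer is accurate, *whatever the value of $n$*. This includes the minimax estimator of d'Orsi et al. [2026], with any post-processing. Algorithm 1 is accurate with $O(\frac{d^2}{\gamma\epsilon}\log\frac d\epsilon)$ points.

**Comparison to training models separately.** Let $K=d\log(1+\frac1{\alpha d})$, which is at most $1/\alpha$ in every dimension.

**Theorem 3.** *Fix $\gamma\le\gamma_0$, and let $d\ge d_0$, $\epsilon\le1$ and $\alpha\le c\gamma$ for a small absolute constant $c$. For $1\le q\le\min\{d,1/\alpha\}$, the worst-case sample complexity of a prescribed list of at most $q$ tasks is $\Theta_\gamma(qK/\epsilon)$, and basic composition attains it. The sample complexity of all tasks is $\Theta_\gamma(dK/\epsilon)$.*

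The proof is in Appendix C.

## 4 Conclusion

We determined, up to constants, how much data a purely private summary needs in order to support ridge regression on all feature sets. A noisy covariance matrix is an optimal summary down to $\alpha=\gamma/d$. Well below that level, an optimal algorithm must examine individual data points.

Three questions remain open. We do not know whether the third regime can be attained in polynomial time. Our lower bounds concern linear models with clipping, and nonlinear predictors might need less data. Finally, we have not determined the rates under $(\epsilon,\delta)$-differential privacy.

## A Proofs for Lower Bounds

**Proof of Proposition 1.** Let $p=d-1$, $\rho_0=5\max\{\gamma,\sqrt{\alpha\gamma}\}\le1$, $n_1=\lceil\rho_0n\rceil$ and $\rho=n_1/n$. For uniform $u\in\{\pm1\}^p$, take $n_1$ copies of $(u/\sqrt{2p},\,1/\sqrt2)$ and let the other columns be zero.

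If $D\subseteq[p]$ and $|D|\ge p/2$, the nonzero columns can be given prediction $s$ by a model in $\mathbb R^D$ of squared norm at most $4s^2$. Hence
$$
\mathrm{OPT}(D,d)\le\min_s\ \rho\big(s-\tfrac1{\sqrt2}\big)^2+4\alpha s^2=\frac\rho2-\frac{\rho^2}{2(\rho+4\alpha)}<\frac\rho2-\gamma .
$$
The last step uses $2\gamma\rho\le0.4\rho^2$ and $8\alpha\gamma\le0.32\rho^2$.

A model with $\hat w^\top u\le0$ has loss at least $\rho/2$. A correct output therefore has $\hat w_{D,d}^\top u>0$ for all such $D$. Lemmas 1 and 3 give $\epsilon n_1\ge p/8-\log3$. Since $n_1\le\rho_0n+1$ and $\epsilon\le1$, we get $\rho_0n\ge d/(10\epsilon)$ for large $d$. $\square$

**Proof of Lemma 4.** Apply the bound for sign matrices to each $U_D$, with $s=\sqrt p/(8C_0)$ and $\sqrt\kappa\le1/(8C_0)$. Except with probability $2e^{-s^2}$, its singular values are within $\sqrt p/4$ of $\sqrt{|D|}$, and so lie in $[\sqrt p/2,2\sqrt p]$.

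There are at most $(e/\beta)^{\beta p}$ sets $D$, which is at most $e^{s^2/2}$ for small $\beta$. The total failure probability is at most $2e^{-s^2/2}$. Since $p\ge1/\kappa$, this is at most $1/2$ for small $\kappa$. $\square$

**Proof of Proposition 3.** Let $\Theta\in\mathbb R^{k\times k}$ have independent $\mathcal N(0,1/(9k))$ entries and rows $\theta_l$. With probability at least $1-e^{-k/2}\ge1/2$ we have $\|\Theta\|_2\le1$. In that case set
$$
x_i=\left(\frac{z_i}{2\sqrt k},\ \ \frac{\Theta z_i+\tau y_i\mathbf 1}{4\sqrt k},\ \ \frac{y_i}2\right),\qquad i\le m.
$$
Each block has norm at most $1/2$. Task $l\le q$ uses the whole first block and feature $l$ of the second. The weights $(-\sqrt k\,\theta_l/\tau,\ 2\sqrt k/\tau)$ predict exactly, so $\mathrm{OPT}\le5\alpha k/\tau^2=5\gamma$.

A returned model $(2\sqrt k\,g,\ 4\sqrt k\,h)$ predicts $(g+h\theta_l)^\top z_i+h\tau y_i$. If it is correct, Lemma 5 gives $h\tau\ge0.3$ and $\|g+h\theta_l\|\le0.2$. Thus $\theta_l$ is within distance $\tau$ of $-g/h$, a point determined by the output.

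The density of $\theta_l$ is at most $(9k/2\pi)^{k/2}$, and a ball of radius $\tau$ has volume at most $(2\pi e/k)^{k/2}\tau^k$. Their product is at most $(5\tau)^k$. The rows are independent, so Lemma 1, with correctness restricted to these tasks, applies with $e^{-H}=(5\tau)^{qk}$. $\square$

**Proof of Proposition 4.** Proposition 1 gives $n\ge d/(50\epsilon)\ge4$, which proves the claim when $\alpha\ge\gamma_0$. Otherwise let $\tau=\sqrt{\alpha/\gamma_0}<1$, $p=d-2$ and $n_1=4\lfloor n/4\rfloor\ge n/2$. For uniform $u\in\{\pm1\}^p$, define
$$
a=\tfrac\tau4\big(u/\sqrt p,\ 1,\ 0\big),\qquad b=\big(0,\ \tfrac\tau4,\ \tfrac12\big).
$$
Let $X(u)$ contain $n_1/4$ copies of each of the four vectors $\pm a\pm b$, padded with zeros. Its columns have norm at most $3/4$, and its covariance is $n_1(aa^\top+bb^\top)$.

Consider the features $D\cup\{d-1\}$, where $D\subseteq[p]$ and $|D|\ge p/2$. Let $u_D$ be $u$ with its entries outside $D$ set to zero. The model $w=\frac2\tau(-\sqrt p\,u_D/|D|,\ 1,\ 0)$ has $w^\top a=0$ and $w^\top b=1/2$, so it predicts exactly. Since $\|w\|^2\le12/\tau^2$, a correct model has loss at most $13\gamma_0<1/32$.

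At least $n/8$ columns equal $b-a=(-\tau u/(4\sqrt p),\,0,\,1/2)$, so a correct model must make a positive prediction on this vector. Its weights $\hat g_D$ on $D$ therefore satisfy $\hat g_D^\top u<0$. By Lemma 3, a fixed output is correct for $X(u)$ with probability at most $e^{-p/8}$.

Now let $n_2=\lceil n_1\tau^2/8\rceil\le n/2$. Form $X'(u)$ from $n_2$ copies of $\sqrt{n_1/n_2}\,a$ and $n-n_2$ copies of $\sqrt{n_1/(n-n_2)}\,b$. These lie in the unit ball, because $\|a\|^2=\tau^2/8$ and $\|b\|^2\le5/16$. The matrices $X(u)$ and $X'(u)$ have the same covariance, and only $n_2$ columns of $X'(u)$ depend on $u$. Lemma 1 gives $\epsilon n_2\ge p/8-\log3$. The claim follows from $n_2\le\alpha n/(8\gamma_0)+1$. $\square$

## B Proofs for Iterative Ellipsoid Sampling

**Proof of Lemma 2.** First, for $u$ uniform on $[-1,1]$ and any real $r$,
$$
\mathbb E\log|u-r|\ge\log\max\{1,|r|\}-1. \tag{4}
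$$
For $|r|\le1$, the left side equals $\frac12[(1+r)\log(1+r)+(1-r)\log(1-r)]-1\ge-1$. For $|r|>1$, it equals $\log|r|+\frac12\mathbb E\log(1-u^2/r^2)\ge\log|r|+\log2-1$.

By scaling, take $b=1$. By Weyl's integration formula, the unordered eigenvalues of $Z$ have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\,e^{-\sum_i|\lambda_i|}$. Given the others, $\lambda_1$ has density proportional to $P(x)e^{-|x|}$, where $P(x)=\prod_{i>1}|x-\lambda_i|$.

Let $M=\prod_{i>1}\max\{d,|\lambda_i|\}$. Then $P(x)\le M(1+|x|/d)^d\le Me^{d+|x|/2}$. By (4) and Jensen's inequality, $\int_{-d}^dP(x)e^{-|x|}dx\ge2dMe^{-2d}$. The conditional density is therefore at most $e^{3d-|x|/2}/(2d)$. Integrating and taking a union bound over the eigenvalues gives $\Pr(\|Z\|_2>10sd)\le2e^{3d-5sd}\le e^{-sd}$. $\square$

**Proof of Lemma 6.** Put $B=\sum_jB_j$, $E=\sum_jE_j$, $H=B+\frac\Lambda2I$ and $\|v\|_j^2=v^\top(B_j+\Lambda I)v$. Since $B_j+\Lambda I\preceq2H$, we have $E\succeq-H/2$. Hence (2) has a unique minimizer $\hat w$.

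Let $w^\circ$ minimize $F(w)=(w-e_t)^\top B(w-e_t)+\frac\Lambda2\|w\|^2$ over $\mathbb R^S$. Since $B\preceq C$, we have $F(w^\circ)\le n\,\mathrm{OPT}$. Write $u=\hat w-w^\circ$, $v=\hat w-e_t$ and $\Delta=F(\hat w)-F(w^\circ)=u^\top Hu$. Subtracting the two first-order conditions gives
$$
\Delta=-u^\top Ev\le\sum_j\eta_j\|u\|_j\|v\|_j\le\sqrt{2\Delta}\sum_j\eta_j\|v\|_j. \tag{5}
$$

Let $\ell_i\le\min\{4,(v^\top x_i)^2\}$ be the clipped squared error of $\hat w$ on column $i$, and define
$$
\Gamma=F(\hat w)-\sum_i\omega_i\ell_i=\sum_i\omega_i\big((v^\top x_i)^2-\ell_i\big)+\tfrac\Lambda2\|\hat w\|^2 .
$$
Every term on the right is nonnegative. Since $\theta_{ij}\le\omega_i$ and $\|v\|^2=\|\hat w\|^2+1$, we obtain $\|v\|_j^2\le4m_j+2\Gamma+\Lambda$. Substituting into (5),
$$
\Delta\le2\Big(2\sum_j\eta_j\sqrt{m_j}+\eta\sqrt{2\Gamma+\Lambda}\Big)^2\le16\Big(\sum_j\eta_j\sqrt{m_j}\Big)^2+8\eta^2\Gamma+4\eta^2\Lambda .
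$$
Finally,
$$
nL_t(\hat w)\le4m_0+\sum_i\omega_i\ell_i=4m_0+F(w^\circ)+\Delta-\Gamma,
$$
and the result follows because $8\eta^2\le1$. $\square$

**Proof of Lemma 7.** We show that releasing every $Q$ and every $\hat B_j$ is private. Given the earlier releases, $r_i\in[0,1]$ depends only on $x_i$.

Replacing a column changes one factor in step (a), and every factor lies in $[1-\epsilon_j,1]$. The normalized density therefore changes by a factor of at most $(1-\epsilon_j)^{-2}\le e^{4\epsilon_j}$.

Given $Q$, step (c) is equivalent to releasing $\sum_i\theta_{ij}Q^{1/2}x_ix_i^\top Q^{1/2}+Z$. With $s_i=x_i^\top Qx_i$, summand $i$ has nuclear norm at most $s_ie^{-s_i}\le1/e$. This step is thus $\epsilon_j$-differentially private. The total cost is $\sum_j5\epsilon_j\le\epsilon$. $\square$

**Proof of Lemma 8.** Write $\nu=\nu_j$ and $s_i=x_i^\top Qx_i$. Let $r_i$ and $r_i'=r_i(1-e^{-s_i})$ be the weights before and after the round. The unnormalized density in step (a) is $f(Q)=\prod_i(1-\epsilon_jr_i')$.

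*Remaining weight.* By convexity, $1-\epsilon_jr_i+\epsilon_jr_ie^{-s_i}\ge e^{-\epsilon_jr_is_i}$. A Gaussian integral and the AM–GM inequality give
$$
\mathbb E_{\pi_j}f\ge\det\Big(I+\frac1\Lambda\sum_ir_ix_ix_i^\top\Big)^{-\nu/2}\ge\Big(1+\frac{m_j}{\Lambda d}\Big)^{-\nu d/2}.
$$
Also $f(Q)\le\exp(-\epsilon_j\sum_ir_i')$, so $\Pr(\sum_ir_i'>R)\le e^{-\epsilon_jR}/\mathbb E_{\pi_j}f$ for every $R$. The first claim therefore fails with probability at most $e^{-jd}$.

*Shape of the ellipsoid.* Expanding the product shows that $Q$ is the marginal of a pair $(Q,T)$, with $T\subseteq[n]$, whose law is proportional to
$$
\pi_j(dQ)\prod_{i\in T}\epsilon_jr_ie^{-s_i}\prod_{i\notin T}(1-\epsilon_jr_i).
$$
Let $M_T=\epsilon_j\Lambda I+\sum_{i\in T}x_ix_i^\top$. Given $T$, the matrix $Q$ is a sum of $\nu$ outer products of independent $\mathcal N(0,(2M_T)^{-1})$ vectors. The spectrum of $Q^{1/2}M_TQ^{1/2}$ is thus distributed as that of $GG^\top/2$. Since $\nu\ge16d$, the Gaussian bound with $s=\sqrt\nu/4$ gives
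$$
\Pr\big(\lambda_{\min}(Q^{1/2}M_TQ^{1/2})<\nu/8\big)\le e^{-\nu/32}. \tag{6}
$$

Given $Q$, index $i$ belongs to $T$ with probability $\epsilon_j\theta_{ij}/(1-\epsilon_jr_i')\le2\epsilon_j\theta_{ij}$. Hence $\mathbb E[M_T\mid Q]\preceq2\epsilon_j(B_j+\Lambda I)$.

Call $Q$ *bad* if some unit vector $v$ has $v^\top Q^{1/2}(B_j+\Lambda I)Q^{1/2}v<\nu/(32\epsilon_j)$. For such $Q$ and $v$, the conditional mean of $v^\top Q^{1/2}M_TQ^{1/2}v$ is less than $\nu/16$. By Markov's inequality, the event in (6) then has conditional probability at least $1/2$. So $Q$ is bad with probability at most $2e^{-\nu/32}\le2e^{-jd}$.

If $Q$ is not bad, then $Q^{-1}\preceq\frac{32\epsilon_j}\nu(B_j+\Lambda I)$. By Lemma 2, $\|Z\|_2\le10jd/\epsilon_j$ except with probability $e^{-jd}$. When both hold,
$$
\pm Q^{-1/2}ZQ^{-1/2}\preceq\|Z\|_2\,Q^{-1}\preceq\frac{320jd}{\nu}(B_j+\Lambda I)=\frac{16^{-j}}4(B_j+\Lambda I).\qquad\square
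$$

## C Proof of Theorem 3

The last statement follows from Theorem 1, since $N=\Theta_\gamma(dK)$.

**Upper bound.** We use the exponential mechanism [McSherry and Talwar, 2007] with the Gaussian change of measure of Langford and Shawe-Taylor [2002]. A task with $S=\emptyset$ is trivial. For each other task, sample $w\in\mathbb R^S$ with density proportional to $e^{-bL_t(w)}$ relative to $\pi=\mathcal N(0,\sigma^2I)$, where
$$
b=\frac{\epsilon n}{8q},\qquad\sigma^2=\frac\gamma2+\frac1{\alpha|S|}.
$$
Since $L_t$ has sensitivity at most $4/n$, each draw is $(\epsilon/q)$-differentially private.

The ridge solution satisfies $\|w^*\|^2\le1/\alpha$. For $\rho=\mathcal N(w^*,\frac\gamma2I)$, we have $\mathbb E_\rho L_t\le\mathrm{OPT}+\gamma/2$ and
$$
\mathrm{KL}(\rho\,\|\,\pi)\le\frac{|S|}2\log\Big(1+\frac2{\alpha\gamma|S|}\Big)\le\frac K\gamma .
$$
Jensen's inequality gives $\mathbb E_\pi e^{-bL_t}\ge\exp(-b\,\mathbb E_\rho L_t-K/\gamma)$. A draw therefore has loss above $\mathrm{OPT}+\gamma$ with probability at most $e^{K/\gamma-b\gamma/2}$. Since $q\le\min\{d,1/\alpha\}\le K/\log2$, this is at most $1/(3q)$ once $n$ is a large constant times $qK/(\gamma^2\epsilon)$.

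**Lower bound.** Let $k=\lfloor\min\{d/3,\,2c\gamma/\alpha\}\rfloor\ge2$, so that $\tau=\sqrt{\alpha k/\gamma}\le\sqrt{2c}$. Choose $c$ small enough that $\log\frac1{5\tau}\ge8/\kappa$. Put $q'=\min\{q,k\}=\Omega_\gamma(q)$ and $H=q'k\log\frac1{5\tau}$.

As $n$ varies, $m=\lceil\gamma n/\gamma_0\rceil$ takes every positive integer value. Choose $n$ with $m=\lfloor H/(2\epsilon)\rfloor$. Then $k+1\le\kappa m$ and $\epsilon m<H-\log3$. Proposition 3, applied to $q'$ tasks, rules out an accurate algorithm at this $n$, and $n\ge m=\Omega(H/\epsilon)$.

It remains to check that $k\log\frac1{5\tau}=\Omega_\gamma(K)$. If $2c\gamma/\alpha\le d/3$, then $k=\Omega_\gamma(1/\alpha)$ and $K\le1/\alpha$. Otherwise $k=\Omega(d)$ and $\log\frac1{5\tau}\ge\frac14\log\frac\gamma{\alpha k}=\Omega_\gamma\big(\log(1+\frac1{\alpha d})\big)$. $\square$
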